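\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Bounding the error of the RD rational Arnoldi method\\ by the subdiagonal product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Restricted-Denominator (RD) rational Arnoldi approximation of the $\varphi$-functions of a matrix whose numerical range lies in a sector of semiangle $\theta$. For $\theta<\pi/3$, Novati bounded the error after $m$ steps by a multiple of the product $P_m$ of the subdiagonal Hessenberg entries. From the same information we derive a bound that is nonlinear in $P_m$ and holds for every $\theta<\pi/2$. For a suitable pole proportional to $m$ it decays geometrically, uniformly in the matrix. For complex data, and under explicit restrictions on the pole and on $P_m^{1/m}$, it equals the worst-case error up to a factor independent of $m$. In explicit ranges of the pole we also determine the best linear bound, up to a constant factor for complex data and up to a factor $O(\sqrt m)$ for real data.
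\end{abstract}

\section{Introduction}

Exponential integrators advance a stiff system
\begin{equation*}
u'(t)=Lu(t)+N(u(t))
\end{equation*}
by combining vectors $\varphi_k(hL)v$, where $h$ is the time step and
\begin{equation*}
\varphi_k(\lambda)=\lambda^{-k}\Big(e^{\lambda}-\sum_{j=0}^{k-1}\frac{\lambda^j}{j!}\Big),\qquad k\ge0
\end{equation*}
(see \cite{HO}). In parabolic problems the norm of $L$ grows as the mesh is refined, but its numerical range stays in a sector of the left half plane with a fixed semiangle $\theta<\pi/2$. The RD rational Arnoldi method of \cite{MN} and \cite{EH} is designed for this situation. It runs the Arnoldi process on $(I-\delta L)^{-1}$, and its behavior is governed by the ratio $\tau=h/\delta$.

A stopping test for this method should be rigorous and cheap. The product $P_m=\prod_{i=1}^m h_{i+1,i}$ of the subdiagonal entries of the Hessenberg matrix is available at no cost, and it has long been used to bound the error $E_{k,m}$ after $m$ steps. For $k=0$, Moret and Novati \cite[Cor.~3.4]{MN} proved $\|E_{0,m}\|\le C_mP_m$ with $C_m^{1/m}\to2/(1-\sin\theta)$ when $\tau=m$ (see the discussion in \cite{XZ}). Moret \cite{Mo} treated the $\varphi$-functions of self-adjoint operators. Our starting point is the main theorem of Novati \cite[Thm.~7]{No}, which gives two bounds of the form $C_mP_m$ for every $k$, provided that $\theta<\pi/3$. For the simpler of the two, with the recommended value $\tau=(m+k)/\cos\theta$,
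\begin{equation}
C_m^{1/m}\to\frac{2\cos\theta\,\big(1+2\sin(\theta/2)\big)}{2\cos\theta-1}. \label{nov}
\end{equation}
This leads in \cite{No} to geometric convergence for $\theta<0.48124$. The solution of Crouzeix's conjecture (see \cite{LS}) lowers a constant in these bounds but does not affect (\ref{nov}). Analogous bounds for the polynomial Arnoldi method are in \cite{JAK}. The contour integral bounds of \cite{CGMM} and \cite{Si} use more information, namely the Ritz values.

On the a-priori side, Xue and Zhang \cite{XZ} recently extended a theorem of Andersson \cite{An} to sectors. For $k=0$ and $\tau=\alpha m$, with $\alpha$ below an explicit threshold, they find the exact order of best approximation. Their best $\alpha$ gives the convergence factor
\begin{equation}
\tan\frac{\pi^2}{8(\pi-\theta)}. \label{xz}
\end{equation}
This factor does not improve when $P_m$ is small, while the linear bounds may grow exponentially when $P_m$ is large.

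We ask how large the error can be once $\theta$, $\tau$ and $P_m$ are known, and we obtain the following answers.

\begin{enumerate}
\item Theorem \ref{main} is an explicit bound, nonlinear in $P_m$, valid for all $k$, $m$, $\tau$ and all $\theta<\pi/2$. For $\tau=\alpha m$ with $0<\alpha\le1$, the bound itself decays geometrically, uniformly in $L$ (Proposition \ref{apr}).

\item Let $0<p<1/(4\cos(\theta/2))$, and assume that $\sin\theta<13/14$ or $4p\sin\theta\ge1$. The first alternative covers $\theta\le\pi/3$. For $\tau=\alpha_pm$, with $\alpha_p$ given by (\ref{alp}), the largest error over complex data with $P_m\le p^m$ has the exact order $m^{-k-1/2}\rho(\theta,p)^m$, where
\begin{equation}
\rho(\theta,p)=\frac{2p}{x_0+\sqrt{x_0^2+4p^2(\sin\theta+\cos\theta)}},\qquad x_0=\frac{1-\tan(\theta/2)}{2}. \label{rho}
\end{equation}
Our bound has this order (Theorem \ref{sharp}), and for these $p$ the factor $\rho(\theta,p)$ is strictly smaller than (\ref{xz}).

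\item For every $\theta<\pi/2$ and $\tau=\alpha m$ with $\alpha<2+\sin\theta$, we find the exact order of the best constant in $\|E_{k,m}\|\le C_mP_m$ for complex data. For $0<\theta<\pi/3$ it is exponentially smaller than both constants of \cite{No}. For real data and $\theta>0$ the best constant is smaller still, and we find its exact growth rate in a range of $\alpha$ that contains $(0,1]$ (Theorem \ref{real}).
\end{enumerate}

The idea behind the nonlinear bound is that a large value of $P_m$ prevents the Ritz values from clustering at a boundary point of the region that contains them. We quantify this by means of univalent functions.

Section 2 fixes the notation. Section 3 contains an error formula and a lower bound for the Ritz polynomial. The a-posteriori bound is proved in Section 4, and Section 5 deals with the choice of $\tau$ and with a-priori bounds. Sections 6 and 7 prove the lower bounds for complex and for real data. Section 8 compares the convergence factors.

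\section{The RD rational Arnoldi method}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $F(\cdot)$ for the numerical range, and $\Pi_m$ for the polynomials of degree at most $m$. Arithmetic is exact. Throughout, $0\le\theta<\pi/2$ and
\begin{equation*}
s:=\sin\theta .
\end{equation*}
By \emph{data} we mean a matrix $L\in\mathbb{C}^{M\times M}$ of any size, with
\begin{equation*}
F(L)\subseteq S_\theta:=\{\lambda:|\arg(-\lambda)|\le\theta\}\cup\{0\},
\end{equation*}
together with a unit vector $v$. The data are \emph{real} if both $L$ and $v$ are real. For $h,\delta>0$ put
\begin{equation*}
Z=(I-\delta L)^{-1},\qquad\tau=h/\delta,\qquad f_k(z)=\varphi_k\big(\tau(1-1/z)\big).
\end{equation*}
After $m\ge1$ steps, the Arnoldi process for $Z$ and $v_1=v$ gives
\begin{equation}
ZV_m=V_mH_m+h_{m+1,m}v_{m+1}e_m^H, \label{arn}
\end{equation}
and the error of the method is
\begin{equation*}
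E_{k,m}=\varphi_k(hL)v-V_mf_k(H_m)e_1 .
\end{equation*}
It vanishes at a breakdown, so we assume $P_m>0$. Let $q_m(z)=\det(zI-H_m)$. We use the standard identities
\begin{equation}
h_{m+1,m}e_m^H(zI-H_m)^{-1}e_1=\frac{P_m}{q_m(z)},\qquad P_m=\min_{q}\|q(Z)v\|, \label{std}
\end{equation}
where $q$ runs over the monic polynomials of degree $m$, and the resolvent bound $\|(zI-A)^{-1}\|\le1/\dist(z,F(A))$.

Let $G_\theta$ be the closure of $\{(1-\lambda)^{-1}:\lambda\in S_\theta\}$. Then $G_0=[0,1]$. For $\theta>0$, $G_\theta$ is the lens with vertices $0$ and $1$ given by
\begin{equation*}
|z-c|\le R,\quad|z-\bar c|\le R,\qquad c=\frac12-\frac i2\cot\theta,\quad R=\frac1{2s}.
\end{equation*}
We call $\Sigma^+$ its upper boundary arc without the endpoints, with $\Sigma^+=(0,1)$ if $\theta=0$. As in \cite[Prop.~1]{No},
\begin{equation*}
F(H_m)\subseteq F(Z)\subseteq G_\theta\setminus\{0\}.
\end{equation*}
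Indeed, if $\|y\|=1$ and $u=Zy$, then $y^Hu=\|u\|^2|1-\lambda|^2/(1-\lambda)$ with $\lambda=\delta u^HLu/\|u\|^2\in S_\theta$, and $|y^Hu|\le\|u\|$ gives $\|u\||1-\lambda|\le1$. Conversely, every diagonal $Z$ with entries in $G_\theta\setminus\{0\}$ comes from some $L$ with $F(L)\subseteq S_\theta$. Finally, $2Z-I=(I+\delta L)(I-\delta L)^{-1}$ is a contraction, so that $h_{i+1,i}\le1/2$ for all $i$.

The notation $A_m\asymp B_m$ means that $A_m/B_m$ lies between two positive constants for all large $m$. These constants, and those in $O(\cdot)$, may depend on $k$, $\theta$ and the fixed parameters $\alpha$ and $p$, but not on the data.

\section{General error bounds}

We call a positively oriented rectifiable Jordan curve \emph{admissible} if it passes through $0$, encloses $G_\theta\setminus\{0\}$, and lies in a sector $|\arg z|\le\beta$ with $\beta<\pi/2$. For $k\ge1$ the function $f_k$ vanishes only to first order at $0$, which obstructs the use of Cauchy integrals in \cite{No}. Following Schmelzer and Trefethen \cite{ST}, we integrate $e^\lambda/\lambda^k$ in place of $\varphi_k(\lambda)$. Thus we set
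\begin{equation*}
g_k(z)=e^{\tau(1-1/z)}\left(\frac{z}{\tau(z-1)}\right)^k .
\end{equation*}

\begin{proposition}\label{prep}
For every admissible curve $\Gamma$,
\begin{equation}
E_{k,m}=\frac{P_m}{2\pi i}\int_\Gamma\frac{g_k(z)}{q_m(z)}(zI-Z)^{-1}v_{m+1}\,dz. \label{rep}
\end{equation}
\end{proposition}

\begin{proof}
The function $f_k$ is analytic inside $\Gamma$ and continuous up to $\Gamma$, with $f_k(0)=0$. The difference $r_k=g_k-f_k$ is rational, finite at infinity, and has no pole other than $1$. Hence, for $\xi$ inside $\Gamma$,
\begin{equation*}
\frac1{2\pi i}\int_\Gamma\frac{g_k(z)}{z-\xi}\,dz=f_k(\xi)+r_k(\infty).
\end{equation*}
Apply this to $Z$ and to $H_m$. The constant cancels in $E_{k,m}$, and (\ref{arn}) and (\ref{std}) give
\begin{equation*}
(zI-Z)^{-1}v-V_m(zI-H_m)^{-1}e_1=\frac{P_m}{q_m(z)}(zI-Z)^{-1}v_{m+1}.
\end{equation*}
\end{proof}

The usual next step is the estimate $|q_m(z)|\ge\dist(z,G_\theta)^m$. To improve on it we use the following consequence of Pick's growth theorem for bounded univalent functions \cite{Pi}, whose short proof we repeat. Attaching a univalent map to a polynomial is a known source of polynomial inequalities; see for instance \cite{DO}.

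\begin{lemma}\label{pick}
Let $\mu$ be a probability measure on a closed disk $D$ of radius $R$, and let $u(z)=\exp\int\log|z-\xi|\,d\mu(\xi)$. If $u\ge p>0$ outside $D$, then at every point $z$ with $x=\dist(z,D)>0$,
\begin{equation*}
u(z)-\frac{p^2(1+x/R)}{u(z)}\ge x .
\end{equation*}
\end{lemma}

\begin{proof}
By translation and scaling we may take $D$ to be the unit disk. For $|\zeta|<1$ let
\begin{equation*}
\Phi(\zeta)=\zeta\exp\Big(-2\int\log(1-\xi\zeta)\,d\mu(\xi)\Big).
\end{equation*}
Since $\zeta\Phi'/\Phi=\int(1+\xi\zeta)(1-\xi\zeta)^{-1}d\mu$ has positive real part, $\Phi$ is starlike and hence univalent. Moreover $|\Phi(1/z)|=|z|/u(z)^2$, so $|\Phi|<p^{-2}$ by the maximum principle. Composing with a Koebe function, we see that $\Phi/(1-\omega p^2\Phi)^2$ is univalent whenever $|\omega|=1$. It vanishes at $0$ with derivative $1$, so by the growth theorem \cite[Ch.~2]{Du} its modulus is at most $|\zeta|/(1-|\zeta|)^2$. Taking $\zeta=1/z$ and $\omega\Phi(\zeta)>0$ gives
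\begin{equation*}
\frac{|z|/u(z)^2}{(1-p^2|z|/u(z)^2)^2}\le\frac{|z|}{x^2}.
\end{equation*}
This is the assertion, because $|z|=1+x$ and $p^2|z|<u(z)^2$.
\end{proof}

The polynomial $q_m$ need not be as large as $P_m$ on the boundary of a disk containing $F(H_m)$. We therefore apply the lemma to a modified polynomial, and show that the modification costs a factor which does not grow with $m$.

\begin{proposition}\label{ritz}
Let $D\supseteq F(H_m)$ be a closed disk of radius $R$, let $x=\dist(z,D)>0$, and let $p=P_m^{1/m}$. If $w$ is the positive root of $w^2-xw-p^2(1+x/R)=0$, then
\begin{equation*}
|q_m(z)|\ge\Big(1+h_{m+1,m}\Big(\frac1x+\frac1R\Big)\Big)^{-2}w^m .
\end{equation*}
\end{proposition}

\begin{proof}
We may assume that $D$ is centered at $0$ and, by continuity in $R$, that $F(H_m)$ lies in its interior. Let $X=[e_1,e_m]$, or $X=e_1$ if $m=1$, and put
\begin{equation*}
B(\zeta)=I+\frac{h_{m+1,m}}{R}\,X^H(I-H_m/\zeta)^{-1}X,\qquad R\le|\zeta|\le\infty .
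\end{equation*}
The matrix $I-H_m/\zeta$ has positive definite Hermitian part, and so do its inverse and $B-I$. Hence all singular values of $B$ are at least $1$, and
\begin{equation*}
|\det B|^2\ge\|B\|^2\ge\|Be_1\|^2\ge1+\|(B-I)e_1\|^2 .
\end{equation*}
In particular $\det B$ has no zeros. Looking at the last entry of $(B-I)e_1$ and using (\ref{std}), we obtain
\begin{equation}
|q_m(\zeta)\det B(\zeta)|^2\ge|q_m(\zeta)|^2+P_m^2,\qquad|\zeta|=R. \label{circ}
\end{equation}

By the Fej\'er--Riesz theorem, the right side of (\ref{circ}) equals $|Q(\zeta)|^2$ for a polynomial $Q$ of exact degree $m$ with all zeros in the interior of $D$. Apply the maximum principle outside $D$ to $q_m/Q$, $P_m/Q$ and $Q/(q_m\det B)$. It shows that the leading coefficient of $Q$ has modulus $\ell^m$ with $\ell\ge1$, and that
\begin{equation*}
P_m\le|Q(\zeta)|\le|q_m(\zeta)\det B(\zeta)|,\qquad|\zeta|\ge R .
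\end{equation*}
Now use Lemma \ref{pick} for the normalized zero counting measure of $Q$, with $p/\ell$ in place of $p$. For $y=|Q(z)|^{1/m}$ it gives $y-p^2(1+x/R)/y\ge\ell x\ge x$, so $y\ge w$. Finally, $\|(I-H_m/z)^{-1}\|\le(R+x)/x$, and therefore $|\det B(z)|\le(1+h_{m+1,m}(1/x+1/R))^2$.
\end{proof}

\section{A posteriori error estimates}

The level curves of $|f_0|$ are the circles $\Re(1/z)=\mathrm{const}$. We build a contour by choosing on each of them a point farthest from $G_\theta$, and we parametrize it by the distance $x$ from $G_\theta$. For $0<x\le1$ define
\begin{equation}
a(x)=\frac{1-s+2sx}{2x(1+sx)}=\frac{1-s}{2x}+\frac{s(1+s)}{2(1+sx)}, \label{a}
\end{equation}
\begin{equation*}
\phi(x)=2\operatorname{arccot}\frac{1-s+2sx}{\cos\theta},\qquad\gamma(x)=\frac{1+e^{i\phi(x)}}{2a(x)} .
\end{equation*}
As $x$ increases, $a$ decreases from $\infty$ to $1/2$ and $\phi$ goes from $\pi/2+\theta$ to $\pi/2-\theta$. Let $\Gamma_\theta$ consist of the point $0$, the curves $\gamma$ and $\bar\gamma$, and the closing arc $\{1+e^{i\phi}:|\phi|\le\pi/2-\theta\}$. To all points of the closing arc we assign the parameter $x=1$.

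\begin{lemma}\label{cont}
The curve $\Gamma_\theta$ is admissible, and
\begin{equation}
1\le|\gamma'(x)|\le\frac2{\cos\theta},\qquad\gamma(x)^{-2}=-a'(x)e^{-i\phi(x)}. \label{der}
\end{equation}
A point $z\in\Gamma_\theta\setminus\{0\}$ with parameter $x$ satisfies
\begin{equation*}
\Re\frac1z=a(x),\qquad\Big|1-\frac1z\Big|\ge\frac{\cos\theta}2,\qquad\dist(z,G_\theta)=x .
\end{equation*}
If $\theta>0$, it also has distance $x$ from some disk of radius $1/(2s)$ containing $G_\theta$.
\end{lemma}

\begin{proof}
The formula for $\Re(1/z)$ follows from $\Re(1+e^{i\phi})^{-1}=1/2$. It gives $|1-1/z|\ge1/2$ on the closing arc. On $\gamma$ we have $\arg z=\phi/2$, so $|1-1/z|\ge\sin(\phi/2)\ge\frac12\sin\phi\ge\frac12\cos\theta$.

If $\theta=0$, then $\gamma(x)=(1+i)x$ and the other claims are clear. Let $\theta>0$ and $T=\cot(\phi/2)$. Then $R+x=\frac12+RT\cos\theta$ and $e^{i\phi}=(T+i)/(T-i)$, so that
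\begin{equation*}
c+(R+x)e^{i\phi}=(1+e^{i\phi})\Big(\frac12+R\cos\theta\,\frac{T^2-1}{2T}\Big)=\gamma(x).
\end{equation*}
Thus $\gamma(x)$ has distance $x$ from the disk $|z-c|\le R$, and the nearest point $c+Re^{i\phi}$ belongs to $G_\theta$. The same holds for $\bar\gamma$ by symmetry. Differentiation gives
\begin{equation*}
\gamma'=e^{i\phi}\big(1+i(R+x)\phi'\big)=e^{i\phi}\Big(1-i\,\frac{s+\sin(\phi-\theta)}{\cos\theta}\Big).
\end{equation*}
Hence $1\le|\gamma'|^2\le2(1+s)/\cos^2\theta$. Since $\gamma^2=|\gamma|^2e^{i\phi}$, we also get $a'=-\Re(\gamma'/\gamma^2)=-|\gamma|^{-2}$. This proves (\ref{der}).

For a point $1+e^{i\phi}$ of the closing arc, take the disk of radius $R$ centered at $1-Re^{i\phi}$. It contains $\xi$ if and only if
\begin{equation*}
2R\,\Re\big((\xi-1)e^{-i\phi}\big)\le-|\xi-1|^2 .
\end{equation*}
For $\xi\in G_\theta$ this is true when $\phi=\pm(\pi/2-\theta)$. It remains true in between, because $e^{i\phi}$ is then a nonnegative combination of $e^{\pm i(\pi/2-\theta)}$ whose coefficients have sum at least $1$. The point of this disk nearest to $1+e^{i\phi}$ is $1\in G_\theta$.

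Finally, $\Gamma_\theta$ is simple because $a$ is strictly monotone. It lies in $|\arg z|\le\pi/4+\theta/2$, meets the real axis only at $0$ and $2$, and meets $G_\theta$ only at $0$. So it is admissible.
\end{proof}

For $\theta=0$ there are disks containing $[0,1]$ whose radii tend to infinity and whose distances from $z$ tend to $x$. We apply Lemma \ref{pick} and Proposition \ref{ritz} in that case by passing to the limit. In all cases the root $w$ of Proposition \ref{ritz} becomes
\begin{equation}
w_p(x)=\frac{x+\sqrt{x^2+4p^2(1+2sx)}}2 . \label{w}
\end{equation}
Note that $w_0(x)=x$, and that both $w_p(x)$ and $p/w_p(x)$ increase with $p$.

\begin{theorem}\label{main}
Let $F(L)\subseteq S_\theta$ with $0\le\theta<\pi/2$, and let $k\ge0$, $m\ge1$, $\tau>0$. For every $p\ge P_m^{1/m}$,
\begin{equation}
\|E_{k,m}\|\le\Big(\frac2{\tau\cos\theta}\Big)^k\left(\frac2{\pi\cos\theta}\int_0^1\Psi(x)\,dx+\frac12\Psi(1)\right), \label{bound}
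\end{equation}
where, with $a$ and $w_p$ given by (\ref{a}) and (\ref{w}),
\begin{equation}
\Psi(x)=\frac{e^{\tau(1-a(x))}}x\,\min\left\{\frac{P_m}{x^m},\ \Big(1+s+\frac1{2x}\Big)^2\Big(\frac p{w_p(x)}\Big)^m\right\}. \label{psi}
\end{equation}
\end{theorem}

\begin{proof}
By monotonicity it is enough to take $p=P_m^{1/m}$. Let $z\in\Gamma_\theta$ have parameter $x$. Lemma \ref{cont} gives
\begin{equation*}
|g_k(z)|\le\Big(\frac2{\tau\cos\theta}\Big)^ke^{\tau(1-a(x))},\qquad\|(zI-Z)^{-1}\|\le\frac1x,\qquad|q_m(z)|\ge x^m .
\end{equation*}
Proposition \ref{ritz}, with the disk of Lemma \ref{cont} and $h_{m+1,m}\le1/2$, gives in addition
\begin{equation*}
|q_m(z)|\ge\Big(1+s+\frac1{2x}\Big)^{-2}w_p(x)^m .
\end{equation*}
Insert these estimates in (\ref{rep}). On $\gamma$ and $\bar\gamma$ we have $|dz|\le2\,dx/\cos\theta$, and the closing arc has length at most $\pi$.
\end{proof}

\begin{remark}
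Keeping only the first term of the minimum, and using $a(x)\ge(1-s)/(2x)+s/2$, we obtain a bound that needs no quadrature:
\begin{equation*}
\|E_{k,m}\|\le\Big(\frac2{\tau\cos\theta}\Big)^k\left(\frac{2\,(m-1)!}{\pi\cos\theta}\Big(\frac2{\tau(1-s)}\Big)^me^{\tau(1-s/2)}+\frac{e^{\tau/2}}2\right)P_m .
\end{equation*}
For $\tau=m$ the $m$-th root of this constant tends to $2e^{-s/2}/(1-s)$. For $k=0$ the corresponding value in \cite{MN} is $2/(1-s)$.
\end{remark}

\begin{remark}
If the Ritz values are computed, one can keep $|q_m(z)|$ under the integral, as in \cite{CGMM} and \cite{Si}. The resulting bound is at most (\ref{bound}). The optimality statements below concern bounds that use only $P_m$.
\end{remark}

\section{The choice of $\tau$ and a-priori error bounds}

From now on $\tau=\alpha m$, with $\alpha>0$ fixed. For $0\le p\le1/2$ let
\begin{equation}
\Lambda(\alpha,p)=\max_{0<x\le1}\frac{e^{\alpha(1-a(x))}}{w_p(x)}. \label{Lam}
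\end{equation}
We call $(\alpha,p)$ \emph{regular} if the maximum is attained at a single point $x_*$, this point lies in $(0,1)$, and the second derivative there is negative.

The function in (\ref{Lam}) tends to zero faster than any power of $x$ as $x\to0$, so one of its $m$ copies absorbs the remaining powers of $1/x$ in (\ref{psi}). For a regular pair, Laplace's method then shows that the right side of (\ref{bound}) is
\begin{equation}
\begin{cases}
O\big(m^{-k-1/2}\Lambda(\alpha,0)^m\big)P_m&\text{if }p=0\text{ (first term of the minimum)},\\[2pt]
O\big(m^{-k-1/2}(p\Lambda(\alpha,p))^m\big)&\text{if }p>0\text{ and }P_m\le p^m .
\end{cases} \label{up}
\end{equation}
Without regularity the same estimates hold with $m^{-k}$ in place of $m^{-k-1/2}$.

The point $x_0$ in (\ref{rho}) satisfies $1+2sx_0=s+\cos\theta$. It follows that
\begin{equation*}
\phi(x_0)=\frac\pi2,\qquad a(x_0)=1,\qquad a'(x_0)=-2,\qquad\gamma(x_0)=\frac{1+i}2,
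\end{equation*}
and $\rho(\theta,p)=p/w_p(x_0)$. The value of $\alpha$ that makes $x_0$ a critical point in (\ref{Lam}) is
\begin{equation}
\alpha_p=\frac{w_p'(x_0)}{2w_p(x_0)}=\frac{w_p(x_0)+2sp^2}{2w_p(x_0)\,(2w_p(x_0)-x_0)}. \label{alp}
\end{equation}

\begin{proposition}\label{reg}
(a) If $0<\alpha<2+s$, then $(\alpha,0)$ is regular.

(b) Let $0\le p\le1/2$, and assume that
\begin{equation}
s<\frac{13}{14}\quad\text{or}\quad4sp\ge1 . \label{U}
\end{equation}
Then $(\alpha_p,p)$ is regular with $x_*=x_0$, and
\begin{equation*}
\Lambda(\alpha_p,p)=\frac1{w_p(x_0)}=\min_{\alpha>0}\Lambda(\alpha,p).
\end{equation*}
\end{proposition}

\begin{proof}
Let dots denote derivatives with respect to $\log x$, and put $r=sx$. From (\ref{a}),
\begin{equation}
\ddot a=-\dot a-\frac{s(1+s)r}{(1+r)^3}=\frac{1+s}{2x}\left(\frac{1-s}{1+s}-\frac{r^2(1-r)}{(1+r)^3}\right). \label{add}
\end{equation}

(a) The function $\alpha(1-a)-\log x$ tends to $-\infty$ at $0$. Its derivative at $x=1$ is $\alpha/(2+2s)-1<0$. At a critical point $-\dot a=1/\alpha>1/3$. Since $r/(1+r)^3\le4/27$, the first expression in (\ref{add}) gives $\ddot a>1/3-8/27>0$. So every critical point is a nondegenerate maximum, and there is exactly one.

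(b) We show that $a$ has positive second derivative as a function of $\log w_p(x)$. If $p>0$, write $w_p(x)=pe^\eta$ with $\eta>0$, and $\kappa=2sp$. Then
\begin{equation*}
x=\frac{2p\sinh\eta}{1+\kappa e^{-\eta}},
\end{equation*}
so $\log x$ is a concave function of $\log w_p$ with positive derivative. This is also true for $p=0$.

If $s<13/14$, then $(1-s)/(1+s)>1/27\ge r^2(1-r)/(1+r)^3$ by the arithmetic-geometric mean inequality. Hence $\ddot a>0$, and since $\dot a<0$ the claim follows from the chain rule. If $\kappa\ge1/2$, we use the second form of (\ref{a}). The term $1/x=e^{-\log x}$ has positive second derivative in $\eta$, and
\begin{equation*}
\frac{d^2}{d\eta^2}\,\frac1{1+sx}=\frac{\kappa\sinh\eta\,(\kappa\cosh\eta+2\kappa^2-1)}{(1+\kappa\cosh\eta)^3}\ge0 .
\end{equation*}

Thus $\alpha_p(1-a)-\log w_p$ has negative second derivative in $\log w_p$, and its critical point $x_0$ is its only maximum. Finally, $a(x_0)=1$ gives $\Lambda(\alpha,p)\ge1/w_p(x_0)$ for every $\alpha$.
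\end{proof}

For $p=0$ and $s<13/14$ the best choice is therefore $\tau=m/(1-\tan(\theta/2))$, and the constant in the linear bound grows at the rate $2/(1-\tan(\theta/2))$. For $\theta=0$ and $p=1/4$ we recover Andersson's values $\alpha_p=1/\sqrt2$ and $\rho=\sqrt2-1$. As in \cite[Sec.~4]{No}, this optimization treats $P_m$ as given, although for a particular matrix $P_m$ depends on $\tau$. Theorem \ref{main} holds whichever $\tau$ is used.

\begin{proposition}\label{apr}
Let $0\le\theta<\pi/2$ and $\bar p=\pi/(4(\pi-\theta))$. For all data, the right side of (\ref{bound}) with $p=P_m^{1/m}$ is $O\big(m^{-k}(\bar p\Lambda(\alpha,\bar p))^m\big)$. Moreover $\bar p\Lambda(\alpha,\bar p)<1$ for $0<\alpha\le1$, and $\bar p\Lambda(\alpha_{\bar p},\bar p)=\rho(\theta,\bar p)<1$.
\end{proposition}

\begin{proof}
The number $\bar p<1/2$ is the logarithmic capacity of $G_\theta$, and $P_m\le2\bar p^{\,m}$ by Beckermann's bound for Faber polynomials; see \cite{Be} and \cite[Sec.~5]{No}. By the two monotonicity properties of (\ref{w}), $(p/w_p)^m\le2(\bar p/w_{\bar p})^m$. This proves the first claim.

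Next, $w_{\bar p}(x)\ge\bar p+x/2\ge\bar p(1+x)$, so $\rho(\theta,\bar p)<1$. Also $a(x)\ge1/(1+x)$ on $(0,1]$, so for $\alpha\le1$ we have $e^{\alpha(1-a(x))}\le e^{x/(1+x)}<1+x$. This proves the second claim. Finally, (\ref{U}) holds for $\bar p$, because $s\ge13/14$ implies $\theta>\pi/3$ and $\bar p>3/8$.
\end{proof}

\section{Sharpness of the bounds}

Define
\begin{equation*}
C_m^{\mathbb{C}}=\sup\frac{\|E_{k,m}\|}{P_m},\qquad\mathcal{E}_m(p)=\sup\big\{\|E_{k,m}\|:P_m\le p^m\big\},
\end{equation*}
where both suprema run over all data. Let $C_m^{\mathbb{R}}$ be the first supremum restricted to real data.

\begin{lemma}\label{dd}
Let $\Gamma$ be admissible, let $\zeta\in\mathbb{C}$, and let $q$ be a monic polynomial of degree $m$ with zeros in $G_\theta\setminus\{0\}$. Then
\begin{equation*}
\left|\int_\Gamma\frac{z-\bar\zeta}{(z-\frac12)(z-1)}\,\frac{g_k(z)}{q(z)}\,dz\right|\le K_\zeta\,C_m^{\mathbb{C}},
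\end{equation*}
where $K_\zeta$ depends only on $\zeta$. If $q$ is real, the same holds with $C_m^{\mathbb{R}}$.
\end{lemma}

\begin{proof}
By partial fractions it suffices to show, for $z_0\in\{\frac12,1\}$, that
\begin{equation}
\frac1{2\pi}\left|\int_\Gamma\frac{g_k(z)\,dz}{(z-z_0)q(z)}\right| \label{div}
\end{equation}
is at most $C_m^{\mathbb{C}}$, respectively $C_m^{\mathbb{R}}$. By continuity we may assume that $z_0$ and the zeros $z_1,\dots,z_m$ of $q$ are distinct. Take $Z=\operatorname{diag}(z_0,\dots,z_m)$ and $v$ proportional to $(\varepsilon,1,\dots,1)^T$. As $\varepsilon\to0$, the range of $V_m$ tends to the span of the last $m$ coordinate vectors. Hence $q_m\to q$, and $v_{m+1}$ tends to the first coordinate vector up to a phase. By (\ref{rep}), $\|E_{k,m}\|/P_m$ tends to (\ref{div}). If $q$ is real, the pair $(Z,v)$ is unitarily equivalent to a real pair.
\end{proof}

The worst cases for $\mathcal{E}_m(p)$ will be normal matrices whose spectrum fills an arc of $\Sigma^+$ of capacity $p$. The condition for this arc to fit in $\Sigma^+$ is
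\begin{equation}
\begin{cases}
2\arcsin(2sp)+|\phi(x_*)-\frac\pi2|<\theta&\text{if }\theta>0,\\[2pt]
2p+|x_*-\frac12|<\frac12&\text{if }\theta=0 .
\end{cases} \label{fit}
\end{equation}
We bound the error from below by two neighboring Faber coefficients of the arc. Xue and Zhang \cite{XZ} use this device for the whole lens.

\begin{theorem}\label{sharp}
Let $0\le\theta<\pi/2$, $k\ge0$ and $\tau=\alpha m$.

(a) If $(\alpha,0)$ is regular, in particular if $0<\alpha<2+\sin\theta$, then
\begin{equation*}
C_m^{\mathbb{C}}\asymp m^{-k-1/2}\Lambda(\alpha,0)^m .
\end{equation*}

(b) If $0<p\le1/2$, $(\alpha,p)$ is regular and (\ref{fit}) holds, then
\begin{equation*}
\mathcal{E}_m(p)\asymp m^{-k-1/2}\big(p\Lambda(\alpha,p)\big)^m .
\end{equation*}
In particular, if $0<p<1/(4\cos(\theta/2))$, (\ref{U}) holds and $\alpha=\alpha_p$, then
\begin{equation*}
\mathcal{E}_m(p)\asymp m^{-k-1/2}\rho(\theta,p)^m .
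\end{equation*}
\end{theorem}

\begin{proof}
The upper bounds are (\ref{up}). The particular cases follow from Proposition \ref{reg}, since for $x_*=x_0$ condition (\ref{fit}) reads $p<1/(4\cos(\theta/2))$. For the lower bounds, let $p=0$ in case (a), and put
\begin{equation*}
\Lambda=\Lambda(\alpha,p),\qquad\zeta=\gamma(x_*),\qquad\nu=e^{i\phi(x_*)},\qquad\xi_*=\zeta-x_*\nu\in\Sigma^+ .
\end{equation*}

\emph{Step 1: a conformal map.} For $p>0$ let
\begin{equation*}
\psi(w)=\xi_*+\nu\,\frac{w^2-p^2}{w+2sp^2}.
\end{equation*}
On the circle $|w|=p$ we have $\psi(w)=c+R\nu(R+w)/(R+\bar w)$ if $\theta>0$, and $\psi(w)=x_*-2\Im w$ if $\theta=0$. By (\ref{fit}), the image $J$ of this circle is a compact arc of $\Sigma^+$. The two solutions $w,\tilde w$ of $\psi(w)=z$ are related by
\begin{equation*}
\tilde w=-p^2\,\frac{1+2sw}{w+2sp^2}.
\end{equation*}
Since $2sp<1$, this map exchanges the two sides of the circle. Hence $\psi$ maps $|w|>p$ conformally onto $\mathbb{C}\setminus J$. Let $W$ be its inverse.

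The image $\mu$ of normalized arc length on $|w|=p$ is the equilibrium measure of $J$, and $\int\log|z-\xi|\,d\mu(\xi)=\log|W(z)|>\log p$ off $J$. Lemmas \ref{pick} and \ref{cont} therefore give
\begin{equation}
|W(z)|\ge w_p(x)\qquad\text{for }z\in\Gamma_\theta\text{ with parameter }x. \label{Wlow}
\end{equation}
Moreover $W(\xi_*+\nu x)=w_p(x)$ for all $x>0$. For $p=0$ we set $W(z)=(z-\xi_*)/\nu$, and these two facts remain true.

\emph{Step 2: a saddle point.} Let $U(z)=e^{\alpha(1-1/z)}/W(z)$. Then $|U(\zeta)|=\Lambda$, and by (\ref{der})
\begin{equation*}
\frac{U'(\zeta)}{U(\zeta)}=\frac\alpha{\zeta^2}-\frac{W'(\zeta)}{W(\zeta)}=\frac1\nu\Big(-\alpha a'(x_*)-\frac{w_p'(x_*)}{w_p(x_*)}\Big)=0 .
\end{equation*}
By (\ref{Wlow}) and regularity there is $\beta_0>0$ such that
\begin{equation}
|U(z)|\le\Lambda e^{-\beta_0(x-x_*)^2}\qquad\text{on }\Gamma_\theta\setminus\{0\}. \label{gauss}
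\end{equation}
Hence $U(\gamma(x))=U(\zeta)\exp\big(-\beta(x-x_*)^2+O(|x-x_*|^3)\big)$ with $\Re\beta\ge\beta_0$.

Let $A$ be analytic near $\Gamma_\theta$ with $A(\zeta)\ne0$. By Laplace's method, the integral of $AU^m$ over $\gamma$ is asymptotic to $A(\zeta)\gamma'(x_*)U(\zeta)^m\sqrt{\pi/(\beta m)}$. By (\ref{gauss}), the rest of $\Gamma_\theta$ contributes $O(\Lambda^m/m)$ if $A(\bar\zeta)=0$ or $|U(\bar\zeta)|<\Lambda$. In either case
\begin{equation}
\Big|\int_{\Gamma_\theta}A(z)U(z)^m\,dz\Big|\asymp m^{-1/2}\Lambda^m . \label{sad}
\end{equation}

\emph{Step 3: proof of (a).} Take $q(z)=(z-\xi_*)^m$ in Lemma \ref{dd}. The integral there equals $\tau^{-k}\nu^{-m}\int AU^m\,dz$, with a fixed $A$ that vanishes at $\bar\zeta$ but not at $\zeta$. So (\ref{sad}) gives the lower bound.

\emph{Step 4: proof of (b).} By (\ref{sad}),
\begin{equation*}
I_m=\frac1{2\pi i}\int_{\Gamma_\theta}g_k(z)\,\frac{W(z)-W(\bar\zeta)}{W(z)^{m+2}}\,W'(z)\,dz
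\end{equation*}
satisfies $|I_m|\asymp m^{-k-1/2}\Lambda^m$. We may replace $g_k$ by $f_k$, since their difference is analytic and bounded outside $\Gamma_\theta$ and the remaining factor is $O(z^{-m-1})$ at infinity. Shrinking the contour to $J$, we find
\begin{equation*}
I_m=\frac1{2\pi i}\int_{|w|=p}(f_k-r)(\psi(w))\,\frac{w-W(\bar\zeta)}{w^{m+2}}\,dw\qquad\text{for every }r\in\Pi_{m-1}.
\end{equation*}
Here $r$ contributes nothing, because its integrand is analytic in $|w|\ge p$ and is $O(w^{-2})$. Consequently
\begin{equation}
\min_{r\in\Pi_{m-1}}\|f_k-r\|_{L^2(\mu)}\ge\frac{p^{m+1}|I_m|}{p+|W(\bar\zeta)|}. \label{L2}
\end{equation}

Let $\mu_N$ be the image under $\psi$ of the uniform distribution on $N$ equispaced points of $|w|=p$, and let $\varepsilon=p/2$. Take a diagonal $Z$ and a unit vector $v$ with spectral measure $\varepsilon^2\mu_N+(1-\varepsilon^2)\delta_{\xi_*}$. For $m\ge2$, the symmetric function $w^{m-1}+\tilde w^{m-1}$ is a polynomial in $z=\psi(w)$ of degree $m-1$, with leading coefficient of modulus $1$. It is bounded by $2p^{m-1}$ on $J$. Multiply it by $z-\xi_*$, which has modulus at most $1$ on $J$. Then (\ref{std}) gives $P_m\le2\varepsilon p^{m-1}=p^m$.

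The Arnoldi approximation has the form $r(Z)v$ with $r\in\Pi_{m-1}$. Hence, for large $N$,
\begin{equation*}
\mathcal{E}_m(p)\ge\varepsilon\min_{r\in\Pi_{m-1}}\|f_k-r\|_{L^2(\mu_N)} .
\end{equation*}
As $N\to\infty$ the Gram matrices of $1,z,\dots,z^{m-1},f_k$ converge, so this minimum tends to the one in (\ref{L2}). The lower bound follows.
\end{proof}

\begin{remark}
Let $0<\theta<\pi/3$ and $\alpha<2+s$. Both constants of \cite[Thm.~7]{No} are obtained by bounding
\begin{equation*}
\frac{|(z^kf_0)^{(m+k)}(z)|}{\tau^k(m+k)!}\qquad\text{at }z=(1+re^{\pm i\theta})^{-1},\ r>0,
\end{equation*}
and one step replaces $|1+re^{i\theta}|^{m+k+1}$ by $(1+r)^{m+k+1}$. At $z=\xi_*$ the displayed quantity is $\asymp C_m^{\mathbb{C}}$. This follows from Cauchy's formula and (\ref{sad}), since $|\bar\zeta-\xi_*|>x_*$. Hence both constants exceed $C_m^{\mathbb{C}}$ by a factor that grows exponentially with $m$.
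\end{remark}

\begin{remark}
The nonlinearity is needed for Proposition \ref{apr}. A fine discretization of the equilibrium measure of $G_\theta$ gives data with $P_m\ge\bar p^{\,m}/2$. For $\theta\ge\pi/4$ we have $\bar p\Lambda(\alpha,0)\ge\bar p/x_0>1$. So for these angles and $\alpha<2+s$, every linear bound valid for complex data grows exponentially on such examples.
\end{remark}

\section{The best linear bound for real data}

All the upper bounds above apply to real data. For $\theta=0$ the extremal data in Theorem \ref{sharp} are real as well. For $\theta>0$ they are not, and the linear bound can be improved, because the Ritz values of real data occur in conjugate pairs. Let $0<\theta<\pi/2$ and $t=\tan(\theta/2)$, and define $\sigma(b)>0$ by
\begin{equation*}
M_b(\xi)=\big(b^2-|\xi-b|^2\big)\frac{\Im\xi}{|\xi-b|},\qquad
\sigma(b)^2=
\begin{cases}
\max_{\xi\in\Sigma^+}M_b(\xi),&0<b\le\frac12,\\[2pt]
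b^2-t^2/4,&b>\frac12 .
\end{cases}
\end{equation*}

\begin{lemma}\label{oval}
There is a continuous curve $b\mapsto\zeta_b$, $b>0$, in the upper half plane such that $\Re(1/\zeta_b)=1/(2b)$ and
\begin{equation}
|\xi-\zeta_b|\,|\xi-\bar\zeta_b|\ge\sigma(b)^2\qquad\text{for all }\xi\in G_\theta. \label{cas}
\end{equation}
For $b\ge1/2$ it is given by $\zeta_b=(1+i)b$. On $(0,1/2]$ it is smooth and has finite length, and there $(1-s)b<\sigma(b)<\Im\zeta_b$. For these $b$ the function $M_b$ has a unique maximum point $\xi_b$ on $\Sigma^+$, and equality holds in (\ref{cas}) exactly at $\xi_b$ and $\bar\xi_b$. Moreover, $\zeta_b$ minimizes $|z-\xi_b||z-\bar\xi_b|$ on the circle $|z-b|=b$.
\end{lemma}

\begin{proof}
Let $b\le1/2$ and write $\xi=b(1+u)$, $u=re^{i\omega}$, $0<\omega<\pi$. For real $\chi$ put $Q_\chi(\xi)=b^2(u^2-2\chi u+1)$. If $r<1$, then
\begin{equation}
|Q_\chi(\xi)|=b^2r\,|u+u^{-1}-2\chi|\ge b^2(1-r^2)\sin\omega=M_b(\xi), \label{QM}
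\end{equation}
with equality for $\chi=\frac12(r+r^{-1})\cos\omega$.

Write $b-c=\ell e^{i\phi}$, so that $\pi/2\le\phi<\pi$. In the coordinates above, $\Sigma^+$ is given by
\begin{equation*}
\log r(\omega)=\frac12\log\frac{1-b}b-\arsinh\frac{\ell\cos(\omega-\phi)}{\sqrt{b(1-b)}} .
\end{equation*}
Since $r(\pi)=1$, we have $r<1$ exactly when $|\omega-\phi|<\pi-\phi$. On this interval $\cos(\omega-\phi)$ is positive and concave, so $\log r$ is convex. Therefore $\log M_b=\log(b^2(1-r^2))+\log\sin\omega$ has negative second derivative. It has a unique maximum point $\xi_b$, which depends smoothly on $b$. At that point
\begin{equation*}
\frac{2rr'}{1-r^2}=\cot\omega,
\end{equation*}
and $\omega\ge\pi/2$, because both terms of $\log M_b$ increase for $\omega<\pi/2$.

Let $\chi$ give equality in (\ref{QM}) at $\xi_b$. Then $\chi\le0$. Since $\arg\xi$ increases with $\omega$ along $\Sigma^+$, we have $r'\sin\omega+r\cos\omega+r^2\ge0$. Substituting the value of $r'$ turns this into $\chi\ge-r^2$. Set
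\begin{equation*}
\zeta_b=b\big(1+\chi+i\sqrt{1-\chi^2}\big),\qquad y=\Im\zeta_b .
\end{equation*}
Then $Q_\chi(\xi)=(\xi-\zeta_b)(\xi-\bar\zeta_b)$ and
\begin{equation*}
\sigma(b)^2\le b^2(1-r^2)<b^2(1-\chi^2)=y^2 .
\end{equation*}
Letting $\chi$ vary in (\ref{QM}) proves the last assertion of the lemma.

The set $|Q_\chi|\le\sigma(b)^2$ consists of the two ovals
\begin{equation*}
\big\{\Re\zeta_b\pm iy\sqrt{1-w}:\ |w|\le\sigma(b)^2/y^2\big\}.
\end{equation*}
They are convex, since $g(w)=\sqrt{1-w}$ satisfies $\Re(1+wg''/g')>0$ in the unit disk. By (\ref{QM}), the functions $|Q_\chi|$ and $M_b$ have the same gradient at $\xi_b$. This gradient is normal to $\Sigma^+$, and it points into $G_\theta$ because $\partial M_b/\partial r<0$. So the tangent to $\Sigma^+$ at $\xi_b$ separates the upper oval from $G_\theta$. This tangent meets $G_\theta$ only at $\xi_b$. By symmetry we obtain (\ref{cas}) and its equality case.

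Choose $x$ with $a(x)=1/(2b)$. Then $x\ge(1-s)b$ by (\ref{a}). Also $\Im\gamma(x)>x$, because $\Re\gamma(x)$ is an interior point of $G_\theta$. Evaluating $M_b$ at $\gamma(x)-xe^{i\phi(x)}\in\Sigma^+$ gives
\begin{equation}
\sigma(b)^2\ge x(2b-x)\sin\phi(x)\ge x\big(2\Im\gamma(x)-x\big)>x^2 . \label{sx}
\end{equation}
The map $b\mapsto\zeta_b$ is bounded and semialgebraic on $(0,1/2]$. Its real and imaginary parts are therefore piecewise monotone, and its length is finite.

At $b=1/2$ we find $\xi_b=(1+it)/2$ and $\zeta_b=(1+i)/2$. For $b\ge1/2$ and $\zeta_b=(1+i)b$, inequality (\ref{cas}) follows from $\Re\big((\xi-b)^2+b^2\big)\ge b^2-(\Im\xi)^2\ge b^2-t^2/4$.
\end{proof}

\begin{theorem}\label{real}
Let $0<\theta<\pi/2$, $k\ge0$ and $\tau=\alpha m$, with $0<\alpha<\min\{3/2,(1-t^2)^{-1}\}$. Put
\begin{equation*}
\Lambda_{\mathbb{R}}=\max_{0<b\le1/2}\frac{e^{\alpha(1-1/(2b))}}{\sigma(b)} .
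\end{equation*}
Then $\Lambda_{\mathbb{R}}<\Lambda(\alpha,0)$, and there are $K_1,K_2>0$, independent of $m$, such that for large $m$
\begin{equation*}
K_1m^{-k-1/2}\Lambda_{\mathbb{R}}^m\le C_m^{\mathbb{R}}\le K_2m^{-k}\Lambda_{\mathbb{R}}^m .
\end{equation*}
\end{theorem}

\begin{proof}
Let $Y(b)=e^{\alpha(1-1/(2b))}/\sigma(b)$. It vanishes faster than any power of $b$ as $b\to0$, so the maximum is attained. The inequality $\Lambda_{\mathbb{R}}<\Lambda(\alpha,0)$ then follows from (\ref{sx}).

For $b\ge1/2$, the derivative of $\log Y$ with respect to $d=1/(2b)$ is
\begin{equation*}
-\alpha+\frac1{d(1-t^2d^2)} .
\end{equation*}
It is positive, because $d(1-t^2d^2)\le1-\min\{t^2,1/3\}$ for $0<d\le1$. At $b=1/2$ the left derivative of $\sigma^2$ is $\partial_bM_b((1+it)/2)=1$, which equals the right derivative. Hence $Y$ attains its maximum over $(0,\infty)$ only at points of $(0,1/2)$.

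Choose $b_1>1$ with $e^\alpha/(b_1-1)<\Lambda_{\mathbb{R}}$. Let $\Gamma$ consist of $0$, the points $\zeta_b$ and $\bar\zeta_b$ with $b\le b_1$, and the vertical segment from $(1-i)b_1$ to $(1+i)b_1$. By Lemma \ref{oval} this curve is admissible; the inequality $\Im\zeta_b>(1-s)b$ keeps $\arg\zeta_b$ away from $\pi/2$. For real data, (\ref{cas}) gives
\begin{equation*}
|q_m(\zeta_b)|^2=|q_m(\zeta_b)q_m(\bar\zeta_b)|\ge\sigma(b)^{2m},\qquad\dist(\zeta_b,G_\theta)\ge\frac{\sigma(b)^2}{1+2b_1}.
\end{equation*}
On the vertical segment $|q_m|\ge(b_1-1)^m$ and $|f_0|\le e^\tau$. Since $Y/\sigma^2$ is bounded, (\ref{rep}) yields the upper bound.

For the lower bound let $b_*$ maximize $Y$, and put
\begin{equation*}
\zeta=\zeta_{b_*},\qquad S(z)=(z-\xi_{b_*})(z-\bar\xi_{b_*}),\qquad U(z)=\frac{e^{2\alpha(1-1/z)}}{S(z)}.
\end{equation*}
By (\ref{cas}), $|U|\le\Lambda_{\mathbb{R}}^2$ on $\Gamma$, with equality at $\zeta$ and $\bar\zeta$. Suppose that equality holds at some $\zeta_b$. Then $b$ maximizes $Y$, so $b<1/2$, and $\xi_b=\xi_{b_*}$. By Lemma \ref{oval}, $|U|$ has a maximum at $\zeta_b$ along the circle $|z-b|=b$ as well as along $\Gamma$. These curves cross transversally, since $\Re(1/\zeta_b)=1/(2b)$. Hence $U'(\zeta_b)=0$.

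The zeros of $U'$ are roots of the real cubic $2\alpha S(z)-z^2S'(z)$. Such a cubic has at most one root in the upper half plane, and that root is simple. Thus $|U|$ is maximal on $\Gamma$ only at $\zeta$ and $\bar\zeta$, and both are simple saddle points. As $\Gamma$ is smooth there, it passes from one valley of each saddle to the opposite one.

Apply Lemma \ref{dd} with the real polynomial $q=S^n(z-1)^{m-2n}$, where $n=\lfloor m/2\rfloor$. The integral equals $\tau^{-k}\int_\Gamma AU^n\,dz$. Here $A$ depends on $m$ only through its parity, is bounded on $\Gamma$ and analytic near $\Gamma\setminus\{0\}$, and vanishes at $\bar\zeta$ but not at $\zeta$. By the saddle point theorem \cite[Ch.~4]{Ol}, the contribution of $\zeta$ to $\int_\Gamma AU^n\,dz$ has modulus $\asymp n^{-1/2}\Lambda_{\mathbb{R}}^{2n}$, and the rest is $O(n^{-3/2}\Lambda_{\mathbb{R}}^{2n})$. This proves the lower bound.
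\end{proof}

\section{Comparison of the convergence factors}

Let $0<p<1/(4\cos(\theta/2))$, and let $J$ be the arc constructed in the proof of Theorem \ref{sharp} with $x_*=x_0$. Then $-\log\rho(\theta,p)$ is the value at $(1+i)/2$ of the Green function of $\mathbb{C}\setminus J$ with pole at infinity. The map $z\mapsto(1-1/z)^{\pi/(2\pi-2\theta)}$ sends the exterior of $G_\theta$ to the right half plane, $\infty$ to $1$, and $(1+i)/2$ to $e^{i\pi^2/(4\pi-4\theta)}$. So the corresponding value for $G_\theta$ is minus the logarithm of (\ref{xz}). Since $J$ is a proper subcontinuum of $G_\theta$, we conclude that
\begin{equation*}
\rho(\theta,p)<\tan\frac{\pi^2}{8(\pi-\theta)} .
\end{equation*}

The table lists the limit of the $m$-th root of each bound when $P_m^{1/m}=0.2$. Each bound is taken with its own value of $\tau$. The entries are values of the formulas above and do not come from experiments.

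\begin{center}
\begin{tabular}{l|cccc}
$\theta$&$0$&$\pi/6$&$\pi/4$&$\pi/3$\\\hline
Moret and Novati \cite{MN}, $k=0$&0.400&0.800&1.366&2.986\\
Novati \cite{No}, from (\ref{nov})&0.400&0.718&1.205&--\\
Xue and Zhang \cite{XZ}, a priori, $k=0$&0.414&0.510&0.577&0.668\\
Theorem \ref{main}, linear term, $p/x_0$&0.400&0.546&0.683&0.946\\
Theorem \ref{main}, $\rho(\theta,p)$&0.351&0.417&0.470&0.552
\end{tabular}
\end{center}

At the largest asymptotic value $p=\bar p$, the last row becomes $0.414$, $0.519$, $0.586$, $0.674$. For the three positive angles this is slightly above (\ref{xz}). Thus Proposition \ref{apr} does not improve the a-priori rate of \cite{XZ}. Its role is to guarantee that the computable bound decays.

\section{Conclusions}

The sector angle and the product of the subdiagonal entries give a geometrically decaying error bound for every $\varphi_k$ and every $\theta<\pi/2$, provided that $\tau/m$ is chosen suitably and the product enters nonlinearly. Under the hypotheses of Theorem \ref{sharp}, no bound for complex data that uses only an upper estimate of this product can be better by more than a constant factor. Theorems \ref{sharp} and \ref{real} also identify the best linear bounds in the stated ranges of $\tau/m$. We have not determined $\mathcal{E}_m(p)$ when the extremal arc does not fit between the vertices of the lens, nor its analogue for real data when $\theta>0$. In those cases Theorem \ref{main} remains valid, but we do not claim that it is sharp.

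\end{document}
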